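# Robust Flow Time Scheduling under Independent Random Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When jobs arrive at a single machine with size estimates of multiplicative error (or *distortion*) at most $\mu$, the best competitive ratio for total flow time is $\Theta(\mu)$. The parameter $\mu$ is set by the worst estimates in the input, so under random errors it can grow with the number of jobs. Gupta, Kumar, Panigrahi, and Wang, who proved the upper bound, asked what can be done in this case.

We show that for independent jobs with arbitrary fixed release times, $\mu$ can be replaced by an *expected distortion* $\bar\mu$, which compares the estimates with conditional expectations of the remaining work. A deterministic algorithm that knows neither $\bar\mu$ nor the distributions has expected flow time within $O(\bar\mu)$ of every non-anticipatory policy, even one that knows all distributions and release times. The linear dependence on $\bar\mu$ is optimal, and estimates may be revised upward while a job runs. When underestimates are bounded with probability one, we also get a guarantee against the offline optimum. The known $O(\mu)$ bound, and its recent $O(\mu/\varepsilon)$ extension to estimates that arrive late, are special cases.

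## 1 Introduction.

Jobs arrive over time at a single machine that allows preemption. Job $j$ has a release time $r_j$ and a size $p_j$, and if it completes at time $C_j$, its flow time is $C_j-r_j$. With known sizes, the total flow time is minimized by the Shortest Remaining Processing Time rule [14].

In the robust scheduling model of Azar, Leonardi, and Touitou [1, 2], the scheduler sees only an estimate $\hat p_j$. The distortion is $\mu:=\mu_1\mu_2$, where $\mu_1:=\max_j\hat p_j/p_j$ and $\mu_2:=\max_j p_j/\hat p_j$. Following bounds of $O(\mu^2)$ for known $\mu$ [1] and $O(\mu\log\mu)$ for unknown $\mu$ [2], Gupta, Kumar, Panigrahi, and Wang [8] showed that their algorithm Balance is $O(\mu)$-competitive without knowing $\mu$. This matches a lower bound from [2]. Gupta, Kaplan, Lindermayr, Schlöter, and Yingchareonthawornchai [7] then allowed each estimate to arrive late, provided an $\varepsilon$ fraction of the job remains, and obtained the optimal ratio $O(\mu/\varepsilon)$.

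These guarantees need every estimate to be good. Suppose instead that $n$ jobs have integer estimates $\hat p_j\ge n$, and that the sizes are drawn independently and uniformly from $\{1,\dots,2\hat p_j-1\}$. Each estimate is exactly the mean, and yet $\mu=\Omega(n)$ with constant probability. The closing remarks of [8] ask about models of this kind, where the distortion follows a distribution. Is it enough for the estimates to be good in expectation?

### 1.1 Our Results and Techniques.

We consider independent random jobs with arbitrary fixed release times. When each job has a single estimate, define

$$
\bar\mu_1:=\sup\frac{\hat p_j}{\mathbb E[p_j\mid \hat p_j]},\qquad
\bar\mu_2:=\sup\frac{\mathbb E[p_j-a\mid p_j>a,\ \hat p_j]}{\hat p_j},\qquad
\bar\mu:=\bar\mu_1\bar\mu_2. \tag{1.1}
$$

The suprema range over all jobs, their possible estimates, and integers $a\ge0$. We call $\bar\mu$ the *expected distortion*. Definition 1.3 extends it to estimates that are revised upward as a job runs.

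The benchmark is the usual one in stochastic scheduling. A *non-anticipatory policy* knows all release times and distributions, but learns the realized size of a job only by processing it.

**Theorem 1.1 (Main Theorem).** *There is a deterministic online algorithm, given neither the distributions nor $\bar\mu$, with the following guarantee. On every instance with independent jobs, fixed release times, and expected distortion $\bar\mu$, its expected total flow time is $O(\bar\mu)$ times that of any non-anticipatory policy.*

On an instance with single estimates and no randomness, $\bar\mu=\mu$ and the best policy is the offline optimum. So Theorem 1.1 contains the main theorem of [8], and its dependence on $\bar\mu$ is optimal. A bound on underestimates that always holds lets us keep the offline benchmark on random instances too.

**Theorem 1.2.** *In the same setting, suppose that with probability one no job ever receives more than $M$ times its current estimate in total processing. (For single estimates, this says $p_j\le M\hat p_j$.) Then the same algorithm, which is not given $M$, has expected total flow time $O(M\bar\mu_1)$ times the expected offline optimum.*

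In the uniform example above, the ratio is therefore $O(1)$. Section 5 gives three further consequences.

1. Suppose the jobs are independent and processing a job never raises its expected remaining size above the initial mean, as with geometric or uniform sizes. Then the ratio against policies is linear in the distortion of the *means*.
2. For independent jobs, the $O(\mu/\varepsilon)$ bound of [7] holds in expectation even if estimates arrive at random times or not at all. It suffices that the *conditionally expected* remaining fraction of a job is at least $\varepsilon$ up to and including the arrival of its estimate.
3. In the model of [8], without randomness, $\mu$ can be replaced by $\max\{p_i/p_j:\hat p_i\le\hat p_j\}$. This quantity is never larger than $\mu$, and can equal $1$ when $\mu$ is arbitrarily large.

Section 6 shows that Theorem 1.1 would be false with the offline optimum as the benchmark, and also if $\bar\mu_2$ were defined using only $a=0$. Our constants are large, and we have not optimized them.

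**The Algorithm.** We use a small modification of Balance [8], with a queue of waiting jobs and a stack of started jobs. As in [7, 10], a job returns to the queue when its estimate increases. We compare estimates without rounding them, and start a job only if the queue is more than half as large as the stack. This produces an alternation similar to that of ZigZag [2]: at odd stack heights the running job has the smallest estimate, and at even heights at most one smaller job waits.

**The Analysis.** The new ideas are in the analysis. Earlier proofs fix a time $t^\star$ and look at the last earlier moment when a large job ran. At most one small job was waiting then, and its size bounds how far the algorithm has fallen behind. With random sizes, we cannot replace that size by its mean. The moment is chosen with hindsight, and a job is more likely to be chosen if it turns out to be long.

We control this bias by counting time slots. If the algorithm is behind by about $x$, then there are $x$ slots in which the waiting job is very long. For each *fixed* slot, it is much more likely that this job stops a little sooner, which still leaves a backlog of $x$ at time $t^\star$. A monotone quantity shows that only $O(x)$ slots in any run are of this second kind. So the biased outcomes account for a small fraction of the algorithm's own expected backlog.

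This argument compares different realizations, so it needs a measure of backlog whose definition does not depend on the run. The reduced instances of [8] and the effective classes of [7] do depend on the run. In their place we use labels that are determined by each job alone.

### 1.2 Related Work.

The closest results are [8] and [7], discussed above. Lindermayr, Schäfer, Schlöter, and Stougie [10] adapt Balance to jobs whose operations are revealed one at a time. The rule of letting one smaller job wait goes back to the semi-clairvoyant algorithm of [4]. Without estimates, the best randomized ratio is $\Theta(\log n)$ [3, 13], and [5] gives a smoothed analysis of multilevel feedback.

For known distributions and Poisson arrivals, the Gittins policy is optimal (see [17]), and [9] bounds its suboptimality under renewal arrivals. Estimates with bounded multiplicative error are studied under Poisson arrivals in [16]. For completion-time objectives, there are results on preemptive stochastic scheduling with release times [11], on misspecified distributions [12], and on randomly timed signals [6]. Our identity (4.1) follows the familiar method of summing workloads over thresholds, used for instance in [2] and, for random sizes, in [15].

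**Paper Outline:** Section 2 defines the labels, and Section 3 gives the algorithm. Section 4 proves Theorems 1.1 and 1.2. Sections 5 and 6 contain the applications and the lower bounds.

### 1.3 Preliminaries and Notation.

As in [7, 8], time is discrete, and *slot* $t$ is the interval $[t,t+1]$. There are finitely many jobs, with nonnegative integer release times that are fixed in advance. Job $j$ consists of a random positive integer size $p_j$ and random positive estimates

$$\hat p_j(0)\le\hat p_j(1)\le\dots\le\hat p_j(p_j-1).$$

Different jobs are independent. The size and the estimates of one job may depend on each other arbitrarily. A job has a *single estimate* if the sequence is constant.

The *age* of a job is the processing it has received, and its *current estimate* at age $a$ is $\hat p_j(a)$. An age $a<p_j$ is *fresh* if $a=0$ or $\hat p_j(a)>\hat p_j(a-1)$. The *history* $H_j(a)$ consists of $\min(p_j,a+1)$ and the estimates $\hat p_j(b)$ for $b<\min(p_j,a+1)$. Thus it records what has been seen by age $a$, including whether the job has finished.

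An online algorithm sees the current histories of the released jobs. A non-anticipatory policy sees the current histories of all jobs, knows the release times and distributions, and may use independent random bits. Job $j$ is *alive* at time $t$ if $r_j\le t<C_j$. The total flow time equals the sum over integers $t$ of the number of alive jobs. We write $z^+:=\max(z,0)$.

**Definition 1.3 (Expected Distortion).** The *residual ratio* of job $j$ at age $a$ is

$$
w_j(a):=\max_{a\le b<p_j}\frac{b+1-a}{\hat p_j(b)},
$$

with $w_j(a):=0$ for $a\ge p_j$. Let $\bar\mu_1,\bar\mu_2$ be the least numbers such that, for all $j$ and $a$, almost surely

$$
\mathbb E[w_j(a)\mid H_j(a)]\le\bar\mu_2,\qquad\text{and}\qquad
\mathbb E[w_j(a)\mid H_j(a)]\ge1/\bar\mu_1\ \text{ whenever $a$ is fresh.}
$$

Set $\bar\mu:=\bar\mu_1\bar\mu_2$.

For a single estimate, $w_j(a)=(p_j-a)^+/\hat p_j$, and we recover (1.1). The function $w_j$ is nonincreasing, and the hypothesis of Theorem 1.2 means that $w_j(0)\le M$. We assume that $\bar\mu_1$ and $\bar\mu_2$ are finite. Taking $a=0$ shows that $\bar\mu\ge1$.

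We use independence in the following form.

**Fact 1.4.** *Let $G$ be an event determined by $H_j(a)$, the jobs other than $j$, and any independent random bits. For every nonnegative function $f$ of job $j$,*

$$\mathbb E[f\,\mathbf 1_G]=\mathbb E\big[\mathbb E[f\mid H_j(a)]\,\mathbf 1_G\big].$$

For an online algorithm or a policy, the event that $j$ has age $a$ at time $t$ is of this kind. Indeed, the stated information suffices to simulate the run until $j$ is scheduled at age $a$.

## 2 A Potential for the Remaining Work.

In this section we scale the estimates so that $\bar\mu_2=1$. Since $w_j(a)\ge1/\hat p_j(a)$ for $a<p_j$, all estimates are then at least $1$ almost surely. A *threshold* is a number in $\{1,2,4,\dots\}$, and all sums over $\theta$ range over thresholds.

### 2.1 Defining the Labels.

Fix one realized job and drop its index. Its *unit* $b$ is the work that takes it from age $b$ to age $b+1$. The *class* of this unit is the smallest threshold that is at least $\hat p(b)$. A *stage* is a maximal run of units of the same class. Let $u(\theta)$ be the number of units of class at most $\theta$. By Definition 1.3,

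$$u(\theta)-a\le\theta\,w(a)\qquad\text{for all $a$ and $\theta$.}\tag{2.1}$$

We give each unit a *label*, and define the *potential*

$$\phi(a):=\sum_{a\le b<p}\frac1{\operatorname{label}(b)}.$$

Labels are assigned from the last stage to the first. Consider a stage of class $\gamma$ with $\ell$ units. It ends at age $u(\gamma)$, so $\phi(u(\gamma))$ is already defined.

- If $\ell/\gamma\ge\phi(u(\gamma))/34$, the stage is *heavy*, and its units get label $\gamma$.
- Otherwise the stage is *light*, and its units get the label of the next stage.

The last stage is heavy. Labels are nondecreasing along the job, and each unit's label is at least its class. Let $q(\theta)\le u(\theta)$ be the number of units with label at most $\theta$.

### 2.2 Properties of the Potential.

The potential approximates the residual ratio, regardless of the number of stages.

**Lemma 2.1.** *For every age $a$, we have $w(a)/4\le\phi(a)\le36\,w(a)$.*

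*Proof.* A stage of class $\gamma$ has at most $\gamma\phi(a)$ units $b\ge a$. For a heavy stage, each such unit contributes $1/\gamma$ to $\phi(a)$. For a light stage that ends after $a$, the claim follows from $\phi(u(\gamma))\le\phi(a)$. So if unit $b\ge a$ has class $\gamma$, then $b+1-a\le2\gamma\phi(a)\le4\hat p(b)\phi(a)$. This gives the first inequality.

For the second, suppose first that a stage begins at $a$. Let $\gamma$ be the class of the first heavy stage from $a$ onward. All units from $a$ to the end of that stage have label $\gamma$. By heaviness and (2.1),

$$\phi(a)=\frac{u(\gamma)-a}{\gamma}+\phi(u(\gamma))\le35\cdot\frac{u(\gamma)-a}{\gamma}\le35\,w(a).$$

For general $a<p$, the rest of the current stage contributes at most $w(a)$ by (2.1). The later stages contribute at most $35\,w(a)$, since $w$ is nonincreasing. ∎

The algorithm sees estimates rather than labels, so it may spend time on units with small class and large label. The next lemma bounds this effect. For an age $e\le p$, define the *overhead*

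$$\omega(e,\theta):=\Big((e-q(\theta))^+-2\,(e-u(\theta))^+\Big)^+.$$

**Lemma 2.2 (Small Overhead).** *We have $\sum_\theta\omega(e,\theta)/\theta\le\phi(e)/4$.*

*Proof.* Let $\theta$ be the smallest threshold with positive overhead; if there is none, we are done. Put $d:=u(\theta)-q(\theta)$ and $z:=(e-u(\theta))^+$. Then $2z<e-q(\theta)\le d+z$, so $0<e-q(\theta)<2d$. All units from age $q(\theta)$ onward have label at least $2\theta$. Hence $\phi(q(\theta))\le\phi(e)+d/\theta$.

The $d$ units between ages $q(\theta)$ and $u(\theta)$ form light stages, whose classes are distinct and at most $\theta$. Therefore

$$d\le\frac{2\theta\,\phi(q(\theta))}{34}\le\frac{\theta\phi(e)+d}{17},$$

which gives $d\le\theta\phi(e)/16$. For every $\theta'\ge\theta$, we have $\omega(e,\theta')\le e-q(\theta)<2d$. So the sum is at most $4d/\theta\le\phi(e)/4$. ∎

We also need that large residual ratios contribute little in expectation.

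**Lemma 2.3.** *For every $a$ and every $L>0$,*

$$\mathbb E[(w(a)-L)^+\mid H(a)]\le\mathbb E[w(a)\mid H(a)]/L.$$

*Proof.* Let $\sigma$ be the first $b\in[a,p)$ with $(b+1-a)/\hat p(b)>L$. It exists exactly when $w(a)>L$, and the event $\sigma=b$ is determined by $H(b)$. For $\sigma\le b<p$, the choice of $\sigma$ and the monotonicity of the estimates give $(\sigma-a)/\hat p(b)\le L$. Thus $w(a)\le L+w(\sigma)$.

Summing over the values of $\sigma$ and using $\bar\mu_2=1$ bounds the left side by $\Pr[w(a)>L\mid H(a)]$. Markov's inequality completes the proof. ∎

## 3 An Algorithm for Random Distortion.

The algorithm, which we call Rebalance, keeps each alive job either in a priority queue Queue or in a stack Stack. Queue is ordered by current estimate, with ties broken by job index. At each time $t$, it does the following.

1. Insert the jobs released at time $t$ into Queue.
2. If $2|\mathrm{Queue}|>|\mathrm{Stack}|$, consider the job of smallest estimate in Queue. Move it to the top of Stack if Stack is empty or its estimate is strictly smaller than that of the top job.
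3. If Stack is nonempty, process its top job in slot $t$. Remove that job if it finishes, and return it to Queue if its estimate increases.

Estimates strictly decrease from the bottom of Stack to the top, and every job in Queue is at a fresh age. The machine idles only when no job is alive. Since the algorithm only compares estimates, applying one strictly increasing function to all of them does not change its schedule.

## 4 The Analysis of Rebalance.

Fix a time $t^\star$ and consider only the jobs released by then. Fix also a *comparison schedule*, which may depend on the entire realization. Let $e_j$ and $e_j^*$ be the ages of $j$ at time $t^\star$ under Rebalance and under the comparison schedule, respectively. Let $N$ and $N^*$ be the corresponding numbers of alive jobs, and put

$$W:=\sum_j w_j(e_j),\qquad W^*:=\sum_j w_j(e_j^*).$$

Both main results follow from the next bound, which does not involve $\bar\mu_1$.

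**Theorem 4.1 (Local Bound).** *For every $t^\star$ and every comparison schedule,*

$$\mathbb E[W]\le576\,\mathbb E[W^*]+2^{23}\,\bar\mu_2\,\mathbb E[N^*].$$

The statement is invariant under scaling the estimates, so we assume $\bar\mu_2=1$ until its proof is complete.

### 4.1 Properties of Rebalance.

Number the positions of Stack from the bottom, starting at $1$. The *height* of a slot is the size of Stack after Step 2. Slots at negative times are idle and have height $0$. A slot *holds* a job if that job is alive and has a strictly smaller estimate than the job being processed.

**Claim 4.2.** *If the job at position $i$ has estimate $v$, then Queue contains at least $\lceil i/2\rceil-1$ jobs of estimate at least $v$. In particular, at most $3|\mathrm{Queue}|+2$ jobs are alive.*

*Proof.* Just before this job was moved to position $i$, Queue had at least $\lceil i/2\rceil$ jobs, all of estimate at least $v$. While it stays in Stack, only jobs of estimate less than $v$ leave Queue. Applying the bound to the top position gives $|\mathrm{Stack}|\le2|\mathrm{Queue}|+2$. ∎

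**Claim 4.3.** *Suppose a slot of height $i$ holds a job. Then $i$ is even and exactly one job is held. Moreover, the held job and the processed job are the only alive jobs with estimate smaller than that of the job at position $i-1$.*

*Proof.* Every held job is in Queue. No job was moved in Step 2, because a moved job has the smallest estimate among all alive jobs. Hence $2|\mathrm{Queue}|\le i$. If $k\ge1$ jobs are held, Claim 4.2 gives

$$\lceil i/2\rceil-1+k\le|\mathrm{Queue}|\le i/2.$$

So $i$ is even, $k=1$, and $|\mathrm{Queue}|=i/2$. By Claim 4.2 for position $i-1$, the other $i/2-1$ jobs in Queue have estimates at least that of the job at position $i-1$. ∎

### 4.2 Workloads and the Excess Lemma.

For a threshold $\theta$, call a slot a *$\theta$-slot* if Rebalance uses it for a job of current estimate at most $\theta$. Define

$$
V_\theta:=\sum_j(q_j(\theta)-e_j)^+,\qquad
V^*_\theta:=\sum_j(q_j(\theta)-e^*_j)^+,\qquad
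\Omega_\theta:=\sum_j\omega_j(e_j,\theta).
$$

Thus $V_\theta$ counts the remaining units of label at most $\theta$. Only alive jobs of current estimate at most $\theta$ contribute to it.

Let $\Phi:=\sum_j\phi_j(e_j)$ and $\Phi^*:=\sum_j\phi_j(e^*_j)$. Since $\sum_{\theta\ge\gamma}1/\theta=2/\gamma$ for every threshold $\gamma$, and by Lemma 2.2,

$$
\sum_\theta\frac{V_\theta}{\theta}=2\Phi,\qquad
\sum_\theta\frac{V^*_\theta}{\theta}=2\Phi^*,\qquad
\sum_\theta\frac{\Omega_\theta}{\theta}\le\frac\Phi4.\tag{4.1}
$$

**Lemma 4.4 (Excess Lemma).** *Suppose times $\alpha\le\beta\le t^\star$ satisfy the following.*

*(i) Every slot in $[\alpha,t^\star)$ processes a job released at time $\alpha$ or later, and every job contributing to $V_\theta$ is released at time $\alpha$ or later.*

*(ii) Every slot in $[\beta,t^\star)$ is a $\theta$-slot.*

*(iii) The comparison schedule finishes all jobs released in $[\alpha,\beta)$ by time $t^\star$.*

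*Then $V_\theta\le V^*_\theta+\Omega_\theta$.*

*Proof.* Let $R_1$ and $R_2$ be the jobs released in $[\alpha,\beta)$ and in $[\beta,t^\star]$. By (i), Rebalance gives $R_1\cup R_2$ exactly $t^\star-\alpha$ slots, and no schedule can give them more. With (iii), this yields

$$\sum_{j\in R_1}(p_j-e_j)\le\sum_{j\in R_2}(e_j-e_j^*).$$

For $j\in R_2$, condition (ii) gives $e_j\le u_j(\theta)$, and hence $(q_j(\theta)-e_j)^+=q_j(\theta)-e_j+\omega_j(e_j,\theta)$. Therefore

$$
V_\theta\le\sum_{j\in R_1}(p_j-e_j)+\sum_{j\in R_2}(q_j(\theta)-e_j)+\Omega_\theta
\le\sum_{j\in R_2}(q_j(\theta)-e_j^*)+\Omega_\theta\le V^*_\theta+\Omega_\theta.\qquad∎
$$

### 4.3 Levels of the Stack.

We now show that the thresholds where Lemma 4.4 does not apply fall into at most $N^*$ groups.

Let $i$ be a positive odd integer smaller than the height of slot $t^\star-1$. Let $\alpha_i-1$ be the last slot before $t^\star$ of height at most $i$. The height rises by at most one per slot, so this slot has height exactly $i$, and its top job stays at position $i$ throughout $[\alpha_i,t^\star)$. Let $v_i$ be the estimate of that job. Every slot in $[\alpha_i,t^\star)$ processes a job of estimate less than $v_i$.

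Since $i$ is odd, slot $\alpha_i-1$ holds no job. Estimates never decrease, so

$$\text{a job with estimate less than $v_i$ at some time in $[\alpha_i,t^\star]$ has $r_j\ge\alpha_i$.}\tag{4.2}$$

Call $i$ a *level* if some slot in $[\alpha_i,t^\star)$ has height $i+1$ and holds a job. In that case, let $\beta_i-1$ be the last such slot. Let $c_i$ be the smallest threshold for which all slots in $[\beta_i,t^\star)$ are $c_i$-slots. The level is *charged* if some job released in $[\alpha_i,\beta_i)$ is alive at time $t^\star$ in the comparison schedule.

For levels $i<i'$, we have $\beta_i\le\alpha_{i'}$, because slot $\beta_i-1$ has height $i+1\le i'$. The intervals $[\alpha_i,\beta_i)$ are therefore disjoint, and **at most $N^*$ levels are charged**.

For each charged level $i$, call the job processed and the job held in slot $\beta_i-1$ *special*. Let $V^{\rm sp}_\theta$ and $\Phi^{\rm sp}$ be the contributions of the at most $2N^*$ special jobs to $V_\theta$ and $\Phi$. Finally, for a threshold $c$, consider the last slot $\tau<t^\star$ that is not a $c$-slot. Let $U_{\theta,c}$ be the contribution to $V_\theta$ of the jobs with $r_j>\tau$.

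**Lemma 4.5.** *For each threshold $\theta$, either $V_\theta\le V^*_\theta+\Omega_\theta$, or there is a charged level $i$ with $c_i\le\theta$ and $U_{\theta,c_i}\ge V_\theta-V^{\rm sp}_\theta$.*

*Proof.* Let $s-1$ be the last slot before $t^\star$ that is not a $\theta$-slot. If no job of estimate at most $\theta$ is alive at time $s-1$, then Lemma 4.4 applies with $\alpha=\beta=s$.

Otherwise slot $s-1$ holds a job, and so it has height $i+1$ for an odd $i$. The jobs at positions $1,\dots,i$ have estimates larger than $\theta$, so they are not processed in $[s-1,t^\star)$. All slots in this interval thus have height greater than $i$. It follows that $i$ is a level with $\alpha_i<s\le\beta_i$, and that $c_i\le\theta<v_i$.

If $i$ is not charged, then by (4.2), Lemma 4.4 applies with $\alpha=\alpha_i$ and $\beta=\beta_i$. Suppose it is charged. A job that contributes to $V_\theta$ and has $r_j<\beta_i$ was alive at time $\beta_i-1$ with estimate less than $v_i$. By Claim 4.3, it is special. Every job with $r_j\ge\beta_i$ is counted in $U_{\theta,c_i}$. ∎

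### 4.4 Bounding the Selection Bias.

It remains to control charged levels whose workload is much larger than $c_i$. For thresholds $c\le\theta$ and a power of two $x$, let $\mathcal E(\theta,c,x)$ be the event that

$$8x\le V_\theta<16x\qquad\text{and}\qquad U_{\theta,c}-V^*_\theta-\Omega_\theta\ge V_\theta/2.$$

**Lemma 4.6 (Selection Lemma).** *If $x\ge2c$, then*

$$\Pr[\mathcal E(\theta,c,x)]\le\frac{52\,c}{x}\,\Pr[V_\theta\ge x].$$

*Proof.* For each integer $\tau<t^\star$, let $R_\tau:=\{j:\tau<r_j\le t^\star\}$, and define

$$
X_\tau:=\sum_{j\in R_\tau}q_j(\theta)-(t^\star-\tau),\qquad
Z_\tau:=\sum_{j\in R_\tau}(q_j(\theta)-u_j(c))^+,\qquad
y_\tau:=2x+(-X_\tau)^+.
$$

These integers depend only on the jobs in $R_\tau$.

Now consider the jobs with $r_j\le\tau$. Let $S_\tau$ be the number of their units of class at most $c$ that remain at time $\tau$. Let $D_\tau\le S_\tau$ be the number of those units that Rebalance processes in $[\tau,t^\star)$. Define $G_\tau$ to be the event that

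$$\tau\text{ is not a $c$-slot},\qquad X_\tau\le8x,\qquad Z_\tau\le17x,\qquad D_\tau\ge y_\tau-x.$$

Call $\tau$ *long* if $G_\tau$ holds and $S_\tau\ge y_\tau$. Call it *short* if $G_\tau$ holds and $S_\tau<y_\tau$. We prove three claims.

**Claim 4.7.** *On the event $\mathcal E(\theta,c,x)$, at least $x$ slots are long.*

*Proof of Claim 4.7.* Let $\tau$ be one of the last $x$ slots before $t^\star$ that are not $c$-slots. These exist because slots at negative times are idle. Let $I\le x$ be the number of slots in $[\tau,t^\star)$ that are not $c$-slots.

Put $z_j:=(e_j-u_j(\theta))^+$. The definition of overhead gives

$$q_j(\theta)\ge(q_j(\theta)-e_j)^++(e_j-z_j)-z_j-\omega_j(e_j,\theta).$$

We sum this over $R_\tau$. The first terms add up to at least $U_{\theta,c}$. Since $c\le\theta$, the term $e_j-z_j$ is at least the number of $c$-slots given to $j$, so these terms add up to at least $t^\star-\tau-I-D_\tau$. Also $\sum_{j\in R_\tau}z_j\le I$. Hence

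$$X_\tau+D_\tau\ge U_{\theta,c}-\Omega_\theta-2I\ge V^*_\theta+2x.$$

The comparison schedule gives $R_\tau$ at most $t^\star-\tau$ slots, so $X_\tau\le V^*_\theta$. Together with $V^*_\theta\ge0$, this shows that $S_\tau\ge D_\tau\ge y_\tau$.

Since $U_{\theta,c}\le V_\theta$, we also have $X_\tau\le V^*_\theta\le V_\theta/2<8x$. Finally, each unit counted in $Z_\tau$ either remains at time $t^\star$ or was processed in one of the $I$ slots. So $Z_\tau\le V_\theta+I<17x$. ∎

**Claim 4.8.** *For every fixed $\tau$, we have $\Pr[\tau\text{ is long}]\le(2c/x)\Pr[\tau\text{ is short}]$.*

*Proof of Claim 4.8.* On $G_\tau$ we have $D_\tau\ge x>0$, so some job of estimate at most $c$ is alive at time $\tau$. Since $\tau$ is not a $c$-slot, every such job is held, and by Claim 4.3 there is exactly one. Partition $G_\tau$ into events $G_{\tau,j,b}$, where $j$ is this job and $b$ is its age at time $\tau$ plus $y_\tau-x$.

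The event $G_{\tau,j,b}$ is determined by $H_j(b)$ and the other jobs. Indeed, $j\notin R_\tau$, so the other jobs determine $X_\tau$, $Z_\tau$, and $y_\tau$. The condition on $D_\tau$ says that $j$ reaches age $b$ by time $t^\star$ and that $\hat p_j(b-1)\le c$. This condition, and those at time $\tau$, can be checked by simulating Rebalance until $j$ reaches age $b$ or time $t^\star$ arrives.

On $G_{\tau,j,b}$, the inequality $S_\tau\ge y_\tau$ means that $u_j(c)-b\ge x$. By (2.1), it implies $w_j(b)\ge x/c$. Fact 1.4, Markov's inequality, and $\bar\mu_2=1$ give

$$\Pr[G_{\tau,j,b}\text{ and }S_\tau\ge y_\tau]\le(c/x)\Pr[G_{\tau,j,b}].$$

Summing over $j$ and $b$, we get $\Pr[\text{long}]\le(c/x)(\Pr[\text{long}]+\Pr[\text{short}])$. The claim follows because $c/x\le1/2$. ∎

**Claim 4.9.** *In every realization, at most $26x$ slots are short. If any slot is short, then $V_\theta\ge x$.*

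*Proof of Claim 4.9.* Let $\tau$ be short, and note that $y_\tau+X_\tau=2x+X_\tau^+\in[2x,10x]$. Rebalance gives $R_\tau$ at most $t^\star-\tau-D_\tau$ slots, so $V_\theta\ge X_\tau+D_\tau\ge x$.

For every $\tau<t^\star$, consider the integer

$$Y_\tau:=S_\tau+X_\tau-Z_\tau=S_\tau+\sum_{j\in R_\tau}\min(q_j(\theta),u_j(c))-(t^\star-\tau).$$

If $\tau$ is short, then $y_\tau-x\le S_\tau<y_\tau$, and so $-16x\le Y_\tau<10x$. On the other hand, for all $\tau<t^\star-1$,

$$Y_{\tau+1}-Y_\tau=\mathbf 1[\tau\text{ is not a $c$-slot}]+\sum_{j:\,r_j=\tau+1}(u_j(c)-q_j(\theta))^+.$$

Thus $Y$ never decreases, and it strictly increases after each short slot. The short slots therefore have distinct values among $26x$ integers. ∎

Combining the three claims,

$$
x\Pr[\mathcal E(\theta,c,x)]\le\sum_\tau\Pr[\tau\text{ is long}]
\le\frac{2c}{x}\sum_\tau\Pr[\tau\text{ is short}]\le52\,c\,\Pr[V_\theta\ge x].
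$$

This proves Lemma 4.6. ∎

Set $\Lambda:=2^{15}$. Call $\theta$ *exceptional* if $\mathcal E(\theta,c,x)$ holds for some $c\le\theta$ and $x\ge\Lambda c$. Let $V^{\rm ex}_\theta$ equal $V_\theta$ in that case, and $0$ otherwise.

**Lemma 4.10.** *For every threshold $\theta$, we have $\mathbb E[V^{\rm ex}_\theta]\le\mathbb E[V_\theta]/8$.*

*Proof.* The thresholds $c\le x/\Lambda$ add up to at most $2x/\Lambda$. Likewise, the powers of two $x\le V_\theta$ add up to at most $2V_\theta$. So Lemma 4.6 gives

$$\mathbb E[V^{\rm ex}_\theta]\le\sum_x16x\cdot\frac{104}{\Lambda}\Pr[V_\theta\ge x]\le\frac{3328}{\Lambda}\,\mathbb E[V_\theta]\le\frac{\mathbb E[V_\theta]}8.\qquad∎$$

### 4.5 Putting it together.

*Proof of Theorem 4.1.* We claim that for every threshold $\theta$,

$$
V_\theta\le2\,(V^*_\theta+\Omega_\theta+V^{\rm sp}_\theta)+V^{\rm ex}_\theta+\sum_{i\text{ charged}:\ c_i\le\theta}8\Lambda c_i.\tag{4.3}
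$$

Suppose $V_\theta$ exceeds the first term. Lemma 4.5 then gives a charged level $i$ with $c_i\le\theta$ and $U_{\theta,c_i}-V^*_\theta-\Omega_\theta\ge V_\theta/2$. If $V_\theta<8\Lambda c_i$, the last term suffices. Otherwise, the power of two $x$ with $8x\le V_\theta<16x$ is at least $\Lambda c_i$, and $\theta$ is exceptional. This proves (4.3).

Divide (4.3) by $\theta$ and sum over thresholds. By (4.1), and since at most $N^*$ levels are charged,

$$
2\Phi\le4\Phi^*+\frac\Phi2+4\Phi^{\rm sp}+\sum_\theta\frac{V^{\rm ex}_\theta}{\theta}+16\Lambda N^*.\tag{4.4}
$$

By Lemma 4.10 and (4.1), the sum in (4.4) has expectation at most $\mathbb E[\Phi]/4$.

For the special jobs, set $L:=2304$. Lemma 2.1 gives

$$\Phi^{\rm sp}\le36\Big(2LN^*+\sum_j(w_j(e_j)-L)^+\Big).$$

By Fact 1.4 and Lemmas 2.3 and 2.1, the last sum has expectation at most $\mathbb E[W]/L\le4\,\mathbb E[\Phi]/L$. Hence

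$$4\,\mathbb E[\Phi^{\rm sp}]\le288L\,\mathbb E[N^*]+\mathbb E[\Phi]/4.$$

Fact 1.4 also gives $\mathbb E[w_j(e_j)]\le1$ for each job, so $\mathbb E[\Phi]$ is finite. We may therefore take expectations in (4.4) and rearrange:

$$\mathbb E[\Phi]\le4\,\mathbb E[\Phi^*]+(288L+16\Lambda)\,\mathbb E[N^*]\le4\,\mathbb E[\Phi^*]+2^{21}\,\mathbb E[N^*].$$

The theorem follows from $W\le4\Phi$ and $\Phi^*\le36W^*$. ∎

*Proof of Theorems 1.1 and 1.2.* Consider Queue after Step 2 at time $t^\star$. The event that it contains $j$ at age $a$ is determined by $H_j(a)$ and the other jobs, and it implies that $a$ is fresh. Fact 1.4 thus gives $\Pr[j\in\mathrm{Queue}]\le\bar\mu_1\mathbb E[w_j(e_j)]$.

Rebalance never idles while a job is alive, so $N\ge1$ implies $N^*\ge1$. By Claim 4.2 and Theorem 4.1,

$$
\mathbb E[N]\le3\bar\mu_1\mathbb E[W]+2\,\mathbb E[N^*]\le O(\bar\mu_1)\,\mathbb E[W^*]+O(\bar\mu)\,\mathbb E[N^*].\tag{4.5}
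$$

If the comparison schedule comes from a non-anticipatory policy, Fact 1.4 gives $\mathbb E[w_j(e^*_j)]\le\bar\mu_2\Pr[e^*_j<p_j]$. Then $\mathbb E[W^*]\le\bar\mu_2\mathbb E[N^*]$, and so $\mathbb E[N]\le O(\bar\mu)\,\mathbb E[N^*]$.

Under the hypothesis of Theorem 1.2, we have $\bar\mu_2\le M$, and $W^*\le MN^*$ holds for every schedule, including the offline optimum. So (4.5) gives $\mathbb E[N]\le O(M\bar\mu_1)\,\mathbb E[N^*]$.

In both cases, summing over $t^\star$ completes the proof. ∎

## 5 Applications.

### 5.1 Estimates of the Mean.

A distribution on the positive integers is *new better than used in expectation* (NBUE) if $\mathbb E[p-a\mid p>a]\le\mathbb E[p]$ for every integer $a\ge0$ with $\Pr[p>a]>0$. Examples include constants, geometric distributions, and uniform distributions on intervals.

**Corollary 5.1.** *Suppose the jobs are independent and have single estimates. Suppose also that, given $\hat p_j$, the size $p_j$ is NBUE with mean in $[\hat p_j/\nu_1,\ \nu_2\hat p_j]$. Then the expected flow time of Rebalance is $O(\nu_1\nu_2)$ times that of any non-anticipatory policy.*

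*Proof.* By (1.1), $\bar\mu_1\le\nu_1$ and $\bar\mu_2\le\nu_2$. Apply Theorem 1.1. ∎

### 5.2 Estimates that Arrive at Random Times.

Suppose job $j$ arrives without an estimate. When it reaches age $s_j$, it reveals a number $\tilde p_j\in[p_j/\nu_2,\ \nu_1p_j]$, where $\nu_1,\nu_2\ge1$. If $s_j\ge p_j$, it never does so. The model of [7] is the case with no randomness and $s_j\le(1-\varepsilon)p_j$.

**Corollary 5.2.** *Let the triples $(p_j,s_j,\tilde p_j)$ be independent across jobs. Suppose that whenever $a\le s_j$ and $a<p_j$, the expectation of $1-a/p_j$, given everything that $j$ has revealed by age $a$, is at least $\varepsilon$. Then a deterministic online algorithm, given none of the parameters or distributions, has expected flow time $O(\nu_1\nu_2/\varepsilon)$ times the expected offline optimum.*

*Proof.* We use the doubling rule of [7]. Let $m(a)$ be the smallest power of two that is at least $a+1$. Run Rebalance with the estimates

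$$\hat p_j(a):=m(a)\ \text{ for }a<s_j,\qquad \hat p_j(a):=\max(m(s_j),\tilde p_j)\ \text{ for }a\ge s_j.$$

These are nondecreasing and can be computed online. For every $b<p_j$, we have $(b+1)/\hat p_j(b)\le\nu_2$, so we may take $M=\nu_2$.

Every estimate of $j$ is at most $2\nu_1p_j$, so $w_j(a)\ge(1-a/p_j)/(2\nu_1)$. Every fresh age is at most $s_j$, and $H_j(a)$ is determined by what $j$ has revealed by age $a$. Hence $\bar\mu_1\le2\nu_1/\varepsilon$, and Theorem 1.2 applies. ∎

### 5.3 Estimates that Only Give an Order.

**Corollary 5.3.** *On an instance with single estimates and no randomness, let $\nu:=\max\{p_i/p_j:\hat p_i\le\hat p_j\}$. Then $\nu\le\mu$, and Rebalance is $O(\nu)$-competitive.*

*Proof.* If $\hat p_i\le\hat p_j$, then $p_i\le\mu_2\hat p_j\le\mu p_j$, so $\nu\le\mu$. The function

$$g(v):=\max\big(\{0\}\cup\{p_i:\hat p_i\le v\}\big)+v/\max_i\hat p_i$$

is strictly increasing and satisfies $p_j\le g(\hat p_j)\le\nu p_j+1\le2\nu p_j$. Applying $g$ to the estimates leaves the schedule unchanged and gives distortion at most $2\nu$. Apply Theorem 1.1. ∎

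For example, if $\hat p_j=p_j^2$, then $\nu=1$, whereas $\mu$ is the ratio of the largest size to the smallest.

## 6 Lower Bounds.

By [2, Theorem 4.1], for every $\mu$, every randomized online algorithm has competitive ratio $\Omega(\mu)$ on inputs of distortion at most $\mu$. These inputs are special cases of ours, so the linear dependence in Theorem 1.1 is optimal.

We now show that the benchmark, and the conditioning on age in $\bar\mu_2$, are also needed. Both constructions adapt the non-clairvoyant lower bounds of Motwani, Phillips, and Torng [13].

**Theorem 6.1.** *The following hold for independent jobs with single estimates.*

*(a) For infinitely many $n$, there is an instance with $n$ jobs and $\bar\mu=1$ on which every non-anticipatory policy has expected flow time $\Omega(\log n)$ times the expected offline optimum.*

*(b) No deterministic online algorithm has a bounded ratio against non-anticipatory policies on all instances in which $\mathbb E[p_j]=\hat p_j$ for every job.*

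*Proof.* (a) Let $k$ be a large fourth power, and put $d:=k^{3/4}$ and $T:=2k-d$. At time $0$, release $k$ jobs with $\Pr[p_j=i]=2^{-i}$ for $i\ge1$. Starting at time $T$, release a stream of $k^2$ jobs of size $2$, one every two slots. All estimates equal $2$, so $\bar\mu=1$.

A policy completes at most $t/2$ jobs by time $t$ in expectation. It therefore has at least $d/2$ alive jobs in expectation at each time in $[T,T+2k^2)$, and its expected cost is at least $dk^2$.

Let $\ell:=\lfloor(\log_2k)/5\rfloor$. By Chebyshev's inequality, with probability $1-O(k^{-1/2})$, the initial jobs have total size at most $2k+d$, and at least $k^{4/5}/2\ge\lceil2d/\ell\rceil$ of them are larger than $\ell$. In that case, an offline schedule can set aside $\lceil2d/\ell\rceil$ of these large jobs and finish the other initial jobs by time $T$. In every case, it serves the stream on arrival and the leftover jobs at the end. Its expected cost is $O(k^2(d/\ell+k^{1/2}))=O(dk^2/\log k)$.

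(b) Put $T:=k^2$, and release $k$ jobs with estimate $T+2$ at time $0$. Let $a_j$ be the processing that the algorithm gives job $j$ in the first $T$ slots if no job finishes. Let $p_j$ take the two values $a_j+1$ and $(k+1)(T+2)$, with probabilities chosen so that its mean is $T+2$. The larger value has probability at most $1/k$. From time $T$, release one unit job with estimate $1$ in each of $\Gamma$ consecutive slots.

The algorithm finishes nothing by time $T$, so its cost is at least $k\Gamma$. A policy can skip a job with the largest $a_j$ and give every other initial job $a_j+1$ slots. This fits into $T$ slots: either the skipped job has $a_j\ge k$, or every $a_j+1$ is at most $k$. The policy then serves the unit jobs on arrival, with at most $3$ alive jobs in expectation, and finishes the leftover jobs at the end. Its expected cost is at most $3\Gamma$ plus a term independent of $\Gamma$. Letting $\Gamma$ and then $k$ grow proves the claim. ∎

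## 7 Summary and Closing Remarks.

For independent jobs with fixed release times, the optimal $O(\mu)$ guarantee for robust flow time holds with the expected distortion in place of the worst-case distortion, when the benchmark is the best non-anticipatory policy. The algorithm only compares estimates and needs no knowledge of the distributions. The main step is the selection lemma, which handles a waiting job that is chosen with hindsight.

That lemma uses the independence of the waiting job from the other jobs. How much correlation between errors can be tolerated? It would also be interesting to find the right constant in Theorem 1.1, and to obtain bounds in terms of expected distortion on several machines.

## References

[1] Y. Azar, S. Leonardi, and N. Touitou. Flow time scheduling with uncertain processing time. STOC 2021.

[2] Y. Azar, S. Leonardi, and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. SODA 2022. arXiv:2109.08424.

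[3] L. Becchetti and S. Leonardi. Nonclairvoyant scheduling to minimize the total flow time on single and parallel machines. *Journal of the ACM*, 2004.

[4] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, and K. Pruhs. Semi-clairvoyant scheduling. *Theoretical Computer Science*, 2004.

[5] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, G. Schäfer, and T. Vredeveld. Average-case and smoothed competitive analysis of the multilevel feedback algorithm. *Mathematics of Operations Research*, 2006.

[6] R. Cosson, J. Li, A. Lindermayr, and J. Schlöter. Online scheduling with a stochastic signal. arXiv:2607.17784, 2026.

[7] A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter, and S. Yingchareonthawornchai. Better late than never: Online flow time scheduling with online estimates. arXiv:2609.07402, 2026.

[8] A. Gupta, A. Kumar, D. Panigrahi, and Z. Wang. An optimal online algorithm for robust flow time scheduling. SODA 2026.

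[9] Y. Hong and Z. Scully. Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231, 2023.

[10] A. Lindermayr, G. Schäfer, J. Schlöter, and L. Stougie. Online flow time minimization with gradually revealed jobs. arXiv:2602.12716, 2026.

[11] N. Megow and T. Vredeveld. A tight 2-approximation for preemptive stochastic scheduling. *Mathematics of Operations Research*, 2014.

[12] B. Moseley, H. Newman, K. Pruhs, and R. Zhou. Robust Gittins for stochastic scheduling. arXiv:2504.10743, 2025.

[13] R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 1994.

[14] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 1968.

[15] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2020.

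[16] Z. Scully, I. Grosof, and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. ITCS 2022.

[17] Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. arXiv:2111.10703, 2021.
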